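# OPTIMAL MATCHING FOR ARBITRARY MEASURES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For every probability measure $P$ on the plane with finite first moment, we determine the expected Kantorovich distance between $P$ and its $n$th empirical measure up to absolute constant factors. The answer is a variational analog of the one-dimensional integral $\int\sqrt{F(1-F)}$. We also obtain a necessary and sufficient condition for the bounded Lipschitz functions on the plane to satisfy the central limit theorem. Both results fail in dimension three.

## 1. INTRODUCTION

Yukich [Yu] used the matching theorem of Ajtai, Komlós and Tusnády [AKT] to find the exact rate of Glivenko-Cantelli convergence for the uniform law on the square. He also pointed out that matching costs for other laws are governed by the corresponding rates. This article determines both quantities, in expectation and up to absolute constant factors, for every law on the plane with finite first moment.

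The answer comes from a simple way of transporting a sample. Choose in advance, for each point $x$, a flow between the unit mass at $x$ and $P$, and add up the flows of the sample points. Theorem 2.1 says that in the plane the best such scheme, applied to a suitable approximation of $P$, loses only a constant factor. Because no unbounded factor is lost, we can also identify the planar laws for which the bounded Lipschitz functions form a Donsker class (Theorem 3.1). Theorem 4.1 shows that neither statement extends to $\mathbf R^3$.

**Notation.** The letters $c$ and $C$ stand for positive absolute constants, not always the same. We write $P_n$ for the $n$th empirical measure of $P$, $Pf$ for $\int f\,dP$, and $P^A$ for $P$ conditioned on $A$. Single bars denote area, Euclidean norm or Hilbert-Schmidt norm. For random variables, $\|X\|_p:=(E|X|^p)^{1/p}$.

**Definition 1.1.** For a signed measure $\mu$ of total mass zero, $\|\mu\|$ is the supremum of $\mu(f)$ over 1-Lipschitz $f$. The Kantorovich metric is $W(P,P'):=\|P-P'\|$. Restricting the supremum to the class $BL(1)$ of 1-Lipschitz functions bounded by 1 gives the metric $\beta$.

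**Definition 1.2.** $G_P$ is the centered Gaussian process with covariance $\mathrm{Cov}_P(f,f')$. The expected supremum of $G_P(f)$ over 1-Lipschitz $f$ is denoted by $\Phi(P)$.

**Definition 1.3.** Let $P$ be a law on $\mathbf R^d$ with finite first moment. A *routing* of $P$ consists of a finite measure $m$ and vector fields $j_x\in L^1(m)$, depending measurably on $x$, such that for $P$-almost all $x$
$$f(x)-Pf=\int j_x\cdot\nabla f\,dm\quad\text{for all Lipschitz }f\in C^1 .$$
Put
$$J(P):=\inf_{(m,j)}\int\Big(\int|j_x(y)|^2dP(x)\Big)^{1/2}dm(y),\qquad J_n(P):=\inf_{P'}\big\{W(P,P')+n^{-1/2}J(P')\big\}.$$

On the line, $J(P)=\int\sqrt{F(1-F)}$, where $F$ is the distribution function.

## 2. AVERAGE EDGE LENGTH AND THE KANTOROVICH METRIC $W$

Let $T_n$ be the length of the shortest matching between two independent samples of size $n$ from $P$. Jensen's inequality and the triangle inequality give
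$$EW(P_n,P)\le ET_n/n\le 2EW(P_n,P).$$

For the uniform law on the square these quantities have order $(\log n/n)^{1/2}$ [AKT]; see [AGGT] and [HWWM] for limiting constants. The same order is an upper bound for every law on the square [Ta]. Bobkov and Ledoux [BoL] found the exact order for every law on the line. In more general spaces one has the covering bounds of Dudley [Du] and of Weed and Bach [WB]. Boedihardjo [Bo] characterizes $EW(P_n,P)$ up to a power of $\log n$.

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, for every law $P$ on $\mathbf R^2$ with finite first moment and every $n\ge1$,*
$$cJ_n(P)\le EW(P_n,P)\le 2J_n(P).$$

The lower bound is the substance of the theorem. Routings are the oblivious routings of network theory [Ra]. The routing by gradient fields underlies the linearization of [CLPS] and [AST], and Theorem 2.1 says that some linear scheme always gives the right order in the plane.

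We need a lemma and a proposition.

**Lemma 2.2.** *In any dimension the following hold.*

(i) *If $W(P^{(k)},P)\to0$, then $J(P)\le\liminf J(P^{(k)})$.*

(ii) *If $(u_\alpha)$ is a finite orthonormal family in $L^2(P)$ and $F=(F_\alpha)$ is a Lipschitz map with $|\nabla F|\le1$, then $\sum_\alpha\mathrm{Cov}_P(u_\alpha,F_\alpha)\le J(P)$. If $P$ has finite support and $(u_\alpha)$ is a basis, equality holds for some $F$.*

*Proof.* (i) Take couplings $(X,X_k)$ with $E|X-X_k|\to0$ and nearly optimal routings $(m_k,j^k)$. The $L^2(P;\mathbf R^d)$-valued measures $E[j^k_{X_k}\mid X=\cdot\,]\,m_k$ have variation at most $J(P^{(k)})+o(1)$. By the Radon-Nikodym theorem, a vague limit has the form $jm$. It satisfies the routing identity for compactly supported $f$, and then for all $f$ by cutting off.

(ii) For smooth $F$ the sum equals $\int\sum_\alpha\langle u_\alpha,j_\cdot(y)\rangle\cdot\nabla F_\alpha(y)\,dm(y)$, and Bessel's inequality applies. The case of equality is the Hahn-Banach theorem, since the annihilator of the divergence free $L^1$ fields consists of the bounded gradients. Q.E.D.

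**Proposition 2.3.** *If $P$ has finite support in $[0,1)^2$, then $J(P)\le C(\Phi(P)+1)$.*

*Proof of Theorem 2.1.* Subtracting the divergence free field $\int j_x\,dP(x)$ centers a routing without increasing its cost. The Cauchy-Schwarz inequality at each $y$ then gives
$$(2.1)\qquad EW(P_n,P)\le n^{-1/2}J(P),\qquad \Phi(P)\le J(P).$$
Coupling the samples shows that
$$(2.2)\qquad |EW(P_n,P)-EW(P'_n,P')|\le2W(P,P').$$
These two facts prove the upper bound.

Next we show that $J(P)\le C\Phi(P)$ for every finitely supported $P$ on the plane. Translate so that $0$ is a median of both coordinates. Partition each set $[-2^{k+1},2^{k+1})^2\setminus[-2^k,2^k)^2$, $k\in\mathbf Z$, into twelve squares $S$ of side $\ell(S)=2^k$. Testing with functions of one coordinate gives
$$\Phi(P)\ge c\int_0^\infty P(|x|_\infty>t)^{1/2}dt\ge c\sum_S\ell(S)P(S)^{1/2}.$$

The process $G_P$ is the sum of independent processes $P(S)^{1/2}G_{P^S}$ and an independent centered remainder. The squares fall into boundedly many families, in each of which slight dilates of the squares are disjoint. Within a family, the optimal functions for the $G_{P^S}$ can be centered, cut off and added. Hence $\sum P(S)^{1/2}\Phi(P^S)\le C\Phi(P)$.

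Now route $x\in S$ to $P^S$, route $P^S$ to $\delta_0$ along segments, and center. With Proposition 2.3, rescaled, this gives
$$J(P)\le\sum_S P(S)^{1/2}\big(J(P^S)+C\ell(S)\big)\le C\Phi(P).$$

For general $P$, choose a realization $P'=n^{-1}\sum\delta_{x_i}$ of $P_n$ with $W(P,P')\le EW(P_n,P)$. Let $g_i$ be standard normal and $N_i,N_i'$ Poisson with mean 1, all independent. Since $Pr\{|g_1|>t\}\le C\,Pr\{|N_1-N_1'|>t\}$ for all $t$, the comparison principle [LT, Lemma 4.6] gives
$$n^{1/2}\Phi(P')=E\Big\|\sum g_i(\delta_{x_i}-P')\Big\|\le CE\Big\|\sum N_i(\delta_{x_i}-P')\Big\|\le Cn\,EW(P'_n,P').$$
For the last inequality, split a sample of Poisson size into blocks of at most $n$ points. By (2.2), $J_n(P)\le C\,EW(P_n,P)$. Q.E.D.

*Proof of Proposition 2.3.* Write $J=J(P)$ and $H=L^2(P)$. Let $g$ be a standard Gaussian vector in $H$, so that $G:=(g-Pg)P$ is a version of $G_P$. By Lemma 2.2 there is $F:\mathbf R^2\to H$ with $|\nabla F|\le1$ and $EG(\langle g,F\rangle)=J$.

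The function $\langle g,F\rangle$ has a Gaussian gradient, and we need a bounded one. Put $\hat F(y)=(y,F(y))\in\mathbf R^2\oplus H$. We shall build a function whose gradient is nearly $\nabla\hat F^Tw$, with $w$ a bounded random vector. Wherever $F$ is almost affine, $w$ can be projected onto a plane at almost no cost, and this makes room for new randomness.

Stopping when the slope becomes large goes back to [AKT], and Lipschitz truncation was brought to matching in [AST]. Our decomposition is in the spirit of the corona constructions of [DS].

**Step 1. Three estimates.** All squares below are half-open dyadic subsquares of $[0,1)^2$. Put
$$\theta(R):=P(R)/|R|,\qquad s(R):=\ell(R)P(R)^{1/2}.$$
The first estimate is
$$(2.3)\qquad \Big|\Big\{y:\sum_{R\ni y}\theta(R)>\lambda^2\Big\}\Big|\le C(J+1)/\lambda .$$
To see this, write $G=\operatorname{div}V$ with $\int|V|\le2\|G\|$. The field $N(y)=\int(y-x)|y-x|^{-2}dG(x)$ is obtained from $V$ by second order Riesz transforms. Their weak type inequality [St] gives $|\{|N|>\lambda\}|\le C\|G\|/\lambda$. As $N(y)$ is Gaussian, taking expectations yields $|\{y:\|N(y)\|_2>2\lambda\}|\le CJ/\lambda$. Finally,
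$$\Big(\sum_{R\ni y}\theta(R)\Big)^{1/2}\le C\Big(\int\frac{dP(x)}{|y-x|^2}\Big)^{1/2}\le C\|N(y)\|_2+C\int\frac{dP(x)}{|y-x|},$$
and the last term has bounded integral over the unit square.

For the second estimate, let $\mathcal R$ be a finite partition of a square $Q$ into squares. Let $g^Q$ be the projection of $g$ onto the functions which vanish off $Q$, have mean zero, and are constant on each $R\in\mathcal R$. Put $G_Q=g^QP$. Suppose that $\sum_{R\subsetneq R'\subseteq Q}\theta(R')\le\tau$ for each $R\in\mathcal R$. If $u$ is a random Lipschitz function with $\|\nabla u(y)\|_2\le C$ for almost all $y$, then
$$(2.4)\qquad |EG_Q(u)|\le C\tau^{1/2}\int_Q\|\nabla u(y)\|_{3/2}\,dy+Cs(Q)+C\sum_{R\in\mathcal R}s(R).$$
Indeed, $G_Q(u)=\sum_R\langle g,1_R\rangle(P^Ru-P^Qu)$. Replacing these means by Lebesgue means costs the last two terms. By the Poincaré inequality, the difference of the Lebesgue means is $\int K_R\cdot\nabla u$, where
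$$|K_R|\le C\sum_{R\subsetneq R'\subseteq Q}1_{R'}/\ell(R').$$
The Gaussian vector $\sum_R\langle g,1_R\rangle K_R(y)$ has variance at most $C\tau$, and Hölder's inequality gives (2.4). We also have the elementary bound
$$(2.5)\qquad |EG_Q(u)|\le\sum_{R\in\mathcal R}s(R)\quad\text{if }\|u(x)\|_2\le\ell(R)\text{ for }x\in R\in\mathcal R .$$

Third, call $Q$ *$\varepsilon$-flat* if $|F-L_Q|\le\varepsilon\ell(Q)$ on $Q$, for an affine map $L_Q$ whose gradient is the average of $\nabla F$ over $Q$. Dorronsoro's theorem [Do], applied to each coordinate, states that
$$\sum_{R\subseteq Q}\ell(R)^{-2}\inf_{L\text{ affine}}\int_R|F-L|^2\le C\int_Q|\nabla F|^2\le C|Q|.$$
Since $F$ is Lipschitz, a square which is not $\varepsilon$-flat contributes at least $c\varepsilon^4|R|$. Thus, if we subdivide any square until flat squares are reached, the area still being subdivided is halved every $C\varepsilon^{-4}$ levels.

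**Step 2. Generations of squares.** Call a square *idle* if it contains at most one atom of $P$. We define generations $\mathcal Q_1,\mathcal Q_2,\dots$ and group them into *epochs*, labelled $q=q_0,2q_0,4q_0,\dots$, where $q_0$ is a large integer. Epoch $q$ consists of $q^{18}$ consecutive generations and uses the parameters
$$\delta=q^{-19},\qquad\lambda=q^{400},\qquad\tau=\lambda^2q^{-18}.$$
"Flat" means $\delta^2$-flat. Put $M:=J+q_0^{400}$. The constants $C$ will not depend on $q_0$.

Subdivide the unit square until each piece is flat or idle. The pieces which are not idle form $\mathcal Q_1$. Subdivide each $Q\in\mathcal Q_i$ in three stages, always stopping at idle squares:

1. Stop at $R$ as soon as $\sum_{R\subseteq R'\subseteq Q}\theta(R')>\tau$. This gives a partition $\mathcal R(Q)$, which defines $g^Q$ and $G_Q$.
2. Inside each such $R$, stop at $R'$ as soon as $\ell(R')\le\delta^2\operatorname{dist}(R',\partial R)$.
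3. Continue until the pieces are flat, for the parameters of generation $i+1$.

The resulting pieces which are not idle form $\mathcal Q_{i+1}$. The process is finite, and the vectors $g^Q$ are independent.

Let $\mathrm{av}_i$ be the operator which takes Lebesgue averages on each square of $\mathcal Q_i$ and changes nothing elsewhere. Then $A_i:=\mathrm{av}_i\nabla F$ is a bounded martingale. Put $\Delta_i=A_{i+1}-A_i$. A point which survives an epoch has accumulated $\sum\theta>\lambda^2$. Hence (2.3) shows that in epoch $q$
$$(2.6)\qquad\Big|\bigcup\mathcal Q_i\Big|\le CM/\lambda,\qquad\sum_{i\text{ in the epoch}}\int|\Delta_i|^2\le CM/\lambda .$$
For the first epoch this holds by the choice of $M$.

Call *transitional* the squares which occur in the initial subdivision or in stages 2 and 3, including those at which these stages begin and end. Within one such stage of one generation, consider the squares lying $k$ levels below their starting squares. They are disjoint, and they cover at most a fraction $C\exp(-c\delta^8k)$ of the generation. By the Cauchy-Schwarz inequality,
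$$(2.7)\qquad\sum_{R\text{ transitional}}s(R)\le C\sum_q q^{18}\delta^{-8}(M/\lambda)^{1/2}\le CM/q_0 .$$

Put $r(Q):=EG_Q(\langle g^Q,F\rangle)$. Expand $g-Pg$ into its dyadic martingale differences under $P$. A difference which is not part of any $g^Q$ belongs to a transitional square $R$, and contributes at most $Cs(R)$ to $EG(\langle g,F\rangle)$. Therefore
$$(2.8)\qquad\sum_Qr(Q)\ge J-CM/q_0,\qquad\sum_Q|r(Q)|\le J .$$
The second inequality is Lemma 2.2(ii) with suitable signs.

**Step 3. The influence of one generation on later ones.** On $Q\in\mathcal Q_i$, let $\Pi_i$ be the orthogonal projection of $\mathbf R^2\oplus H$ onto the graph of $A_i$, and put
$$\pi_i=|r(Q)|/|Q|,\qquad\chi_i=\min\{1,\operatorname{dist}(\cdot,\partial Q)/(\delta\ell(Q))\}.$$
Off generation $i$ put $\pi_i=\chi_i=0$. Let
$$T_i:=I+(\mathrm{av}_{i+1}\chi_i)(\Pi_i-I).$$
The *rim* of $Q$ is the part within $2\delta\ell(Q)$ of $\partial Q$. On the rest of $Q$ we have $T_i=\Pi_i$. Starting from $B_i=0$ for large $i$, define positive semidefinite operators backwards by
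$$D_i:=T_iB_{i+1}T_i,\qquad B_i:=\pi_i\Pi_i+\mathrm{av}_iD_i .$$
For a linear map $Z$ on $\mathbf R^2$ and a $2\times2$ matrix $b$, write $|Z|_b^2=\operatorname{tr}(ZbZ^T)$. An operator on $\mathbf R^2\oplus H$, used as a subscript, stands for its $\mathbf R^2$ block.

Taking traces and telescoping gives
$$\sum_i\int\operatorname{tr}\big((I-T_i^2)D_{i+1}\big)\le\sum_i\int\operatorname{tr}(B_{i+1}-D_i)\le2\sum_i\int\pi_i\le2M .$$
Let $\Omega_i$ be generation $i$ with the rims of generations $i$ and $i+1$ removed. On $\Omega_i$ the range of $D_{i+1}$ lies in the graph of $A_{i+1}$. A vector $(z,A_{i+1}z)$ is at distance at least $|\Delta_iz|/\sqrt2$ from the graph of $A_i$. Hence
$$(2.9)\qquad\sum_i\int_{\Omega_i}|\Delta_i|^2_{D_{i+1}}\le4M .$$

The martingale $m_i:=\mathrm{av}_i(2\sum_k\pi_k)$ dominates $\operatorname{tr}B_i$ and has integral at most $2M$. Call $Q\in\mathcal Q_i$ *regular* if $m_1,\dots,m_i\le q\lambda$ on $Q$. The irregular squares of epoch $q$ lie in a set of area at most $2M/(q\lambda)$.

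Let $Z_i$ be the set of points in regular squares of $\mathcal Q_i$ which lie in a rim of generation $i+1$, or at which $|B_{i+1}-B_i|$ or $|D_{i+1}-B_i|$ exceeds $\lambda/q$. We claim that
$$(2.10)\qquad\sum_{i\text{ in the epoch}}|Z_i|\le Cq^3M/\lambda .$$
The rims are covered by (2.6). For the other points, consider consecutive terms $X,Y$ of the sequence
$$\dots,\ B_i,\ \mathrm{av}_iD_i,\ D_i,\ B_{i+1},\ \dots$$
and the convex, 1-Lipschitz function $\psi(X)=(q^2\lambda^2+|X|^2)^{1/2}-q\lambda$. Over the pairs $(B_i,\mathrm{av}_iD_i)$, the integrals of $|Y-X|$ add up to at most $2M$. For the other pairs, $\int\langle\nabla\psi(X),Y-X\rangle\ge0$. Indeed, this integral vanishes for $(\mathrm{av}_iD_i,D_i)$, while $\langle T_iYT_i,Y-T_iYT_i\rangle\ge0$ because $0\le T_i\le I$. Telescoping gives, over these other pairs,
$$\sum\int\big[\psi(Y)-\psi(X)-\langle\nabla\psi(X),Y-X\rangle\big]\le2M .$$
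The bracket is nonnegative. It is at least $c\lambda q^{-3}$ when $|X|\le2q\lambda$ and $|Y-X|\ge\lambda/(5q)$. At each point in question, one of the five pairs between $B_i$ and $D_{i+1}$ has these two properties. Markov's inequality now proves (2.10).

**Step 4. Local test functions.** For each $Q\in\mathcal Q_i$ we construct a random function $\xi_Q$. It is an odd function of $g^Q$, and it vanishes off $Q$ and within $3\delta\ell(Q)$ of $\partial Q$. These functions will satisfy
$$(2.11)\qquad|\nabla\xi_Q|\le Cq^{-4},\qquad|\nabla\xi_Q-\mathrm{av}_{i+1}\nabla\xi_Q|\le C\delta,$$
$$(2.12)\qquad\sum_Q|r(Q)-EG_Q(\xi_Q)|\le CMq_0^{-1/3},$$
$$(2.13)\qquad\sum_i\sum_{Q\in\mathcal Q_i}E\int|\nabla\xi_Q|^2_{B_{i+1}}\le CM .$$

Two tools are needed. The first is a smoothing. On each $R\in\mathcal R(Q)$, let $Su(y)$ be the average of $u$ against a standard mollifier of radius $\delta\operatorname{dist}(y,\partial R)$ centered at $y$. Then $\nabla Su=S\nabla u+O(\delta\sup|\nabla u|)$, and $\int Sh\le C\int h$ for $h\ge0$. By stage 2 of the subdivision, both $S\,\mathrm{av}_{i+1}h$ and $\mathrm{av}_{i+1}Sh$ are within $C\delta\sup|h|$ of $Sh$.

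The second is Lipschitz truncation [AF]. Let $u$ be Lipschitz and vanish outside a bounded convex set, let $b$ be positive definite, and let $t>0$. Then there is $u'$ which vanishes outside the same set and satisfies $|\nabla u'|_b\le Ct$ and
$$(2.14)\qquad\int|\nabla u'|_b^2\le C\int\min\{|\nabla u|_b^2,\,t|\nabla u|_b\},\qquad\int|\nabla(u-u')|_b^{3/2}\le Ct^{-1/2}\int|\nabla u|_b^2 .$$
To verify this, change variables so that $b=I$. Let $O$ be the part of the convex set where the maximal function of $|\nabla u|$ exceeds $t$. Then $u$ is $Ct$-Lipschitz off $O$; convexity makes the constant uniform. Extend $u$ across $O$ and apply the $L^1$ and $L^2$ maximal inequalities.

Let $\tilde\chi$ be a Lipschitz cutoff on $Q$ which rises from 0 to 1 as the distance to $\partial Q$ goes from $5\delta\ell(Q)$ to $6\delta\ell(Q)$. Put
$$u_Q:=S\big(\tilde\chi\,\langle g^Q,F-L_Q\rangle\big).$$
Since $Q$ is flat,
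$$(2.15)\qquad\nabla u_Q=\big(S(\tilde\chi\Delta_i)+O(\delta)\big)^Tg^Q ,$$
where the matrix in parentheses is not random. If $Q$ is irregular, let $u_Q'=0$. Otherwise let $u'_Q$ be the truncation of $u_Q$ with
$$b=(\text{the }\mathbf R^2\text{ block of }B_i)+(\lambda/q)I,\qquad t=q^{-4}(\lambda/q)^{1/2}.$$
Taking the odd part in $g^Q$ preserves the bounds on $u'_Q$. Note that $(\lambda/q)I\le b\le2q\lambda I$. Finally put $\xi_Q=Su_Q'$. Then (2.11) holds.

To prove (2.12), we pass from $\langle g^Q,F\rangle$ to $\xi_Q$ one change at a time. All terms $s(R)$ are absorbed by (2.7).

* Subtracting $L_Q$ costs $Cs(Q)$, because $G_Q$ has mass zero and its first moment has $L^2$ norm at most $Cs(Q)$.
* By (2.4) and (2.6), the cutoff costs $C\tau^{1/2}\delta q^{18}M/\lambda\le CM/q$ per epoch.
* The two smoothings are covered by (2.5).
* By (2.4), (2.6) and (2.15), dropping $u_Q$ on the irregular squares costs, per epoch,
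$$C\tau^{1/2}\big(q^{18}M/(q\lambda)\big)^{1/2}(M/\lambda)^{1/2}=CMq^{-1/2}.$$
* On regular squares, (2.14) gives $\int|\nabla(u_Q-u'_Q)|^{3/2}\le Cq^4\int|\nabla u_Q|^2$. By (2.4) and Hölder's inequality, truncation costs, per epoch,
$$C\tau^{1/2}(q^{18}M/\lambda)^{1/3}(q^4M/\lambda)^{2/3}=CMq^{-1/3}.$$

Summing over the epochs gives (2.12).

For (2.13), note that $\min\{x^2,tx\}$ is comparable to a convex function. Thus (2.14), (2.15) and Jensen's inequality give, for regular $Q$,
$$E\int|\nabla\xi_Q|_b^2\le C\int_Q\min\{|\tilde\chi\Delta_i|_b^2,\,t|\tilde\chi\Delta_i|_b\}+Cq\lambda\delta^2|Q| .$$
Off $Z_i$ the integrand is at most $1_{\Omega_i}|\Delta_i|^2_{D_{i+1}}+2(\lambda/q)|\Delta_i|^2$. On $Z_i$ it is at most $C\lambda q^{-4}$. By (2.6), (2.9) and (2.10), the sum over all $Q$ is at most $CM$.

It remains to replace $b$ by $B_{i+1}$. Off $Z_i$ we have $|\cdot|_{B_{i+1}}\le|\cdot|_b$. The sets $Z_i$ of one epoch contribute at most
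$$Cq^{-8}\sum_i\int_{Z_i}m_{i+1}\le Cq^{-8}\Big(q\lambda\sum_i|Z_i|+2M\Big)\le CM/q .$$
Here we used that, on a regular square, $m_{i+1}>q\lambda$ occurs only at the first passage of the martingale above $q\lambda$. This proves (2.13).

**Step 5. Assembly.** Fix $K\ge1$. We define random vector fields $w_i$ with values in $\mathbf R^2\oplus H$, where $w_i$ is constant on each square of $\mathcal Q_i$. Let $w_1=0$. For $Q\in\mathcal Q_i$, let $\kappa_Q$ be the indicator of the event that $|\Pi_iw_i|\le K$ on $Q$. On $Q$ put
$$w_{i+1}=T_iw_i+\kappa_Q\,(\mathrm{av}_{i+1}\nabla\xi_Q,\,0),\qquad f_i=\chi_i\big\langle(\Pi_i-I)w_i,\,(0,F-L_Q)\big\rangle+\kappa_Q\xi_Q .$$
Off generation $i$ put $w_{i+1}=w_i$ and $f_i=0$.

The operator $T_i$ is a contraction, and a new term is added only where $T_i=\Pi_i$ and $|\Pi_iw_i|\le K$. Hence $|w_i|\le K+C$ always. The vector $(\Pi_i-I)w_i$ is orthogonal to the graph of $A_i$, so flatness and (2.11) give
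$$\nabla f_i=\nabla\hat F^T(w_{i+1}-w_i)+O(K\delta).$$
The numbers $\delta$ are summable over all generations. Therefore $f:=\sum f_i$ and all its partial sums are $CK$-Lipschitz.

At each point, the terms added to $w$ are martingale differences. So the definition of $B_i$, Jensen's inequality and (2.13) give
$$K^2\sum_Q|r(Q)|\,Pr\{\kappa_Q=0\}\le\sum_i\int\pi_i\,E|\Pi_iw_i|^2\le\sum_i\sum_{Q\in\mathcal Q_i}E\int|\nabla\xi_Q|^2_{B_{i+1}}\le CM .$$

Since $f$ depends only on the $g^Q$, we have $EG(f)=\sum_QEG_Q(f)$. Let $Q\in\mathcal Q_i$. On $Q$, the functions $f_1,\dots,f_{i-1}$, the first term of $f_i$, and $\kappa_Q$ are independent of $g^Q$. The function $\sum_{k>i}f_k$ is $CK$-Lipschitz and vanishes on $\partial R$ for each $R\in\mathcal R(Q)$, so (2.5) applies to it after division by $CK$. Using (2.7), (2.8) and (2.12), we obtain
$$CK\Phi(P)\ge EG(f)\ge\sum_QPr\{\kappa_Q=1\}\,EG_Q(\xi_Q)-CKM/q_0\ge J-CM\big(K^{-2}+Kq_0^{-1/3}\big).$$
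Choose $K$, and then $q_0$, so that the last term is at most $M/2=(J+q_0^{400})/2$. Q.E.D.

For laws on the unit square, $W=\beta$, and the Efron-Stein inequality gives $\operatorname{Var}\beta(P_n,P)\le C/n$. If $J(P)=\infty$, then $n^{1/2}J_n(P)\to\infty$ by Lemma 2.2(i). For every such law, therefore,
$$Pr\{cJ_n(P)\le\beta(P_n,P)\le CJ_n(P)\}\to1 .$$
This extends Theorem 2.1 of [Yu]. The case $J(P)<\infty$ is treated next.

## 3. THE CENTRAL LIMIT THEOREM AND THE METRIC $\beta$

Recall that $BL(1)$ is a $P$-Donsker class if $n^{1/2}(P_n-P)$ converges in law, in the supremum norm over $BL(1)$, to a tight version of $G_P$. Giné and Zinn [GZ] proved that on the line this happens if and only if $\sum_kP([k,k+1))^{1/2}<\infty$. In the plane no condition on the tails can suffice, as the uniform law shows. The missing local condition is supplied by $J$.

**Theorem 3.1.** *Let $P$ be any law on $\mathbf R^2$, and let $S$ run over the squares $z+[0,1)^2$, $z\in\mathbf Z^2$, of positive mass. The following are equivalent:*

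(i) *$BL(1)$ is a $P$-Donsker class;*

(ii) *$E\beta(P_n,P)=O(n^{-1/2})$;*

(iii) *$G_P$ has a version which is bounded on $BL(1)$;*

(iv) $\displaystyle\sum_SP(S)^{1/2}\big(1+J(P^S)\big)<\infty$.

*Proof.* Clearly (i) implies (iii). So does (ii), by the finite-dimensional central limit theorem and Fatou's lemma.

Assume (iii). Let $g$ be an independent standard normal variable. The white noise $G_P+gP$ has finite expected supremum on $BL(1)$. It has the law of $\sum_SP(S)^{1/2}(G_{P^S}+g_SP^S)$, with all terms independent. Split the squares into four separated families and use cutoffs as in §2. This gives
$$\sum_SP(S)^{1/2}(1+\Phi(P^S))<\infty.$$

For (iv) it is now enough to extend Proposition 2.3 to all laws $P$ on $[0,1)^2$. Let $P^{(k)}$ be obtained by moving the mass of each dyadic square $R$ of side $2^{-k}$ to its center. Conditioning $G_P$ on the values $G_P(1_R)$ shows that
$$\Phi(P^{(k)})\le\Phi(P)+2^{-k}\sum_RP(R)^{1/2}\le\Phi(P)+1 .$$
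Lemma 2.2(i) gives the extension.

Finally, assume (iv). Choose routings $(m_S,j^S)$ of $P^S$ of cost at most $J(P^S)+1$. The map $x\mapsto(1_S(x),1_S(x)j^S_x)_S$ defines a random element $Y$ of an $L^1$ space, and (iv) gives $\int(E|Y|^2)^{1/2}<\infty$. Under this condition $Y$ satisfies the central limit theorem [LT, Chapter 10], and its centered, normalized sums have bounded mean norm. For smooth $f\in BL(1)$ and almost all $x\in S$,
$$f(x)=P^Sf+\int j^S_x\cdot\nabla f\,dm_S .$$
Thus the empirical process is the image of these sums under a bounded linear map. Smooth functions are uniformly dense in $BL(1)$, so (i) and (ii) follow. Q.E.D.

## 4. FAILURE IN HIGHER DIMENSION

The upper bound in Theorem 2.1 and the sufficiency of condition (iv) hold in every dimension. Their converses do not.

**Theorem 4.1.** *There is a law $P$ on $[0,1]^3$ for which $BL(1)$ is a Donsker class and $EW(P_n,P)=O(n^{-1/2})$, although $J(P)=\infty$ and $n^{1/2}J_n(P)\to\infty$.*

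A *system* is a finite family of points $x_\alpha$ with weights $a_\alpha>0$. Its *cost* is the supremum of
$$E\Big\|\sum_\alpha g_\alpha a_\alpha(\delta_{x_\alpha}-\delta_0)\Big\|$$
over independent symmetric variables $g_\alpha$ of variance at most 1. All estimates below are uniform in the laws of these variables.

We first construct a suitable system in Hilbert space and then reproduce it in $\mathbf R^3$. Both constructions concentrate flows repeatedly on thin sets, in the spirit of Ornstein [Or].

**Lemma 4.2.** *For every $\varepsilon>0$ there is a system $(y_\alpha,a_\alpha)$ in $\ell_2$ of cost at most $\varepsilon$ such that $\sum a_\alpha\langle y_\alpha,e_\alpha\rangle=1$ for some orthonormal vectors $e_\alpha$.*

*Proof.* Fix an integer $m\ge2$. A *packet of rank $i$* consists of a Lipschitz map $\Upsilon$ from a cube $[0,1]^D$, $D\ge i$, to $\ell_2$, distinct labels $\alpha_1,\dots,\alpha_i$, and positive numbers $b_j$ and $\ell_j\ge\sup|\partial_j\Upsilon|$ for $j\le i$. It carries the functional
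$$f\mapsto\sum_{j\le i}g_{\alpha_j}b_j\int\partial_j(f\circ\Upsilon).$$
Call the $j$th term *flow $j$*, and call $\gamma_j=b_j\ell_j$ its *size*. The functional has expected norm at most $(\sum\gamma_j^2)^{1/2}$. A packet can be split by subdividing the cube or by splitting the $b_j$, and sizes are additive under both operations. Our aim is to collect almost all the size in packets with $m$ equal sizes.

*Growth.* Constants $R_1,\dots,R_{m-1}\ge2$ will be chosen below. Given a packet of rank $i<m$, put $\gamma_{i+1}=\gamma_i/R_i$ and $r_j=\gamma_j/\gamma_{j+1}$. Let $n_j$ be the least multiple of 3 exceeding $20m^3(\gamma_j/\gamma_{i+1})^{1/2}$. After a preliminary subdivision, we may assume for some $s>0$ that $n_js\le\ell_j\le2n_js$ and that the remaining $D-i$ coordinates move $\Upsilon$ by at most $s$.

Cut the first $i$ coordinates into $n_1\times\dots\times n_i$ cells. For a cell $z$, the *comb* of $z$ consists of the following part of each flow $j$: restrict it to the cells which agree with $z$ in coordinates $1,\dots,j-1$, and multiply it by $(n_j\cdots n_i)^{-1}$. The combs add up to the packet.

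If $z$ lies in the middle third in all $i$ coordinates, split its comb into $N$ equal copies. Give each copy a new label $\alpha$, a new basis vector $e_\alpha$ and a new parameter $t\in[0,1]$. Replace its map by
$$\Upsilon(x)+t\sigma\prod_{j\le i}\min\{1,3x_j,3-3x_j\}\,e_\alpha,\qquad\sigma=3m^2s .$$
The functional is unchanged, because flow $j$ runs from the face $x_j=0$ to the face $x_j=1$. The number $\ell_j$ need only be multiplied by $1+41m^4/n_j^2$. So the total size of flow $j$ increases by at most $\gamma_{i+1}/(8m)$.

In the cell $z$ of each copy, add a flow $i+1$ along $t$, with label $\alpha$, $b_{i+1}=a_\alpha$ and $\ell_{i+1}=\sigma$. The weights $a_\alpha$ are equal, with $\sum a_\alpha\sigma=\gamma_{i+1}$. Let $y_\alpha$ be a point in the image of the face $t=1$ of this cell, so that $\langle y_\alpha,e_\alpha\rangle=\sigma$.

The new flows represent $\sum g_\alpha a_\alpha(\delta_{y_\alpha}-\delta_0)$ up to an error of expected norm at most $2\gamma_{i+1}/m$. Indeed, the face $t=1$ has diameter at most $\sigma/m$. The face $t=0$ is common to $N$ copies with independent coefficients, so the error there is $O(N^{-1/2})$, and we take $N$ large.

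Finally, cut each comb into its cells. These are packets of rank at most $i+1$. Their ratios are at most $r_j/2$. Up to factors depending only on $m$, they equal $r_j/n_j$, that is, $(r_j/(r_{j+1}\cdots r_i))^{1/2}$.

*Clearing.* To clear a packet of rank $m$, split off a packet with all sizes equal to $\gamma_m$ and *harvest* it. If all $r_j\ge2$, this leaves a packet of rank $m-1$ whose ratios have been multiplied by factors in $[1,2]$.

To clear a packet of rank $i<m$, perform $\lceil3R_i\log m\rceil$ rounds. In each round, apply growth to every descendant of rank $i$, and clear the resulting packets of rank $i+1$. After the last round, discard what remains of flow $i$.

We always have $r_j\le R_j$. During the life of flow $j+1$, the number of growths along a line of descent is bounded in terms of $m,R_{j+1},\dots,R_{m-1}$. Hence $R_{m-1},\dots,R_1$ can be chosen in turn so that all ratios stay at least 2.

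We claim that clearing a packet of rank $i$ discards at most $\gamma_i/m$ of flow $i$, and therefore harvests at least $\gamma_i/2$ of it. Argue by downward induction on $i$. Consider one round applied to a descendant whose flow $i$ has size $\gamma$, and let $h$ be the size harvested from each flow. By induction $h\ge\gamma/(2R_i)$, and the new flows of each rank have total initial size at most $2h$. So growth adds at most $h/4$ to flow $i$. The round therefore multiplies its size by at most $1-3/(8R_i)$, and the claim follows.

Start with one point $e_0$ of weight 1 and the packet $\Upsilon(x)=xe_0$, and clear it. The total initial size of all flows is $\Sigma=\sum a_\alpha\langle y_\alpha,e_\alpha\rangle$, and growth adds at most $\Sigma/8$. The harvested packets have total expected norm at most $2\Sigma m^{-1/2}$. The discarded flows and the errors contribute at most $3\Sigma/m$. Divide the weights by $\Sigma$ and take $m$ large. Q.E.D.

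**Lemma 4.3.** *For every $\varepsilon>0$ there are a system $(x_\alpha,a_\alpha)$ of distinct points in $(0,1)^3$, avoiding any given finite set, and a smooth map $F=(F_\alpha)$ with $|\nabla F|\le C$, such that the cost is at most $C\varepsilon$ and*
$$\sum a_\alpha^2\le\varepsilon,\qquad\sum a_\alpha\big(F_\alpha(x_\alpha)-F_\alpha(0)\big)=1 .$$

*Proof.* Take the system $Y=(y_v,a_v)$ of Lemma 4.2, with labels $v\ne0$, and put $y_0=0$. Constants $C_Y$ depend only on $Y$. We place many small copies of $Y$ in the cube. Each point becomes a network of wires, and each distance becomes a gap between two wires. The wires are reused so often that their cost is negligible.

*The data.* We maintain a system, a smooth map $F$, step functions $s_1,s_2,s_3\ge0$ on the unit cube, and a random step vector field $U$ with $U_j=0$ where $s_j=0$. We track
$$V:=\sum a_\alpha(F_\alpha(x_\alpha)-F_\alpha(0)),\qquad\mathcal E_j:=\int\frac{EU_j^2}{s_j},\qquad\mathcal D_j:=\frac{\int s_j\sum_{l\le j}|\partial_lF|^2}{\int s_j},$$
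and the *debt* $E\|\sum g_\alpha a_\alpha(\delta_{x_\alpha}-\delta_0)+\operatorname{div}U\|$. Initially $s_1=1$ and everything else is zero.

To *focus* direction $j$ on a box is to multiply $s_j$ and $U_j$ there by a periodic step function $\omega_j\ge0$ of mean 1 which does not depend on $x_j$. As the period shrinks, the changes in $\int s_j$, $\mathcal E_j$, $\mathcal D_j$ and the debt tend to zero. For the debt, integrate by parts in $x_j$. There will be finitely many operations, and we make all such errors negligible.

*Opening and closing.* To open direction $j\in\{2,3\}$, compose $F$ with a smooth change of $x_j$ which is close to the identity, has Lipschitz constant close to 1, and is constant on each of a thin periodic family of intervals. Focus the directions $l<j$ onto the corresponding slabs, and put $s_j=s_{j-1}/R_{j-1}$, where $R_1,R_2$ are integers chosen below. Up to negligible errors, $\mathcal D_j=\mathcal D_{j-1}$, $V$ is unchanged and $\sup|\nabla F|$ does not increase.

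To close direction $j$, put $s_j=U_j=0$. This adds at most $(\mathcal E_j\int s_j)^{1/2}$ to the debt.

*The model cell.* Let $\nu$, and then $h$ and $\eta$, be small. In a central interval of length $\nu$ in $[0,1]$, choose distinct numbers $t_v$ and, for ordered pairs $u\ne v$, distinct numbers $z_{uv}$. Assign to $v$ the line $\{x_1=x_2=t_v\}$ and a point $p_v$ in its central part. For each ordered pair, assign
$$\{x_2=t_u,\ x_3=z_{uv}\}\ \text{ to }u,\qquad\{x_1=t_v,\ x_3=z_{uv}+h|y_u-y_v|\}\ \text{ to }v .$$
The lines of $v$ form a connected set. For small $h$, the lines of $u$ and of $v$ are at distance exactly $h|y_u-y_v|$.

By Kirszbraun's theorem and smoothing, there is a smooth $C/h$-Lipschitz map, bounded by $C_Y$, which equals $y_v$ near the lines of $v$. Multiply it by a fixed smooth cutoff equal to 1 in the center of the unit cube. The product $\varphi$ vanishes near the boundary, and $|\nabla\varphi|\le C/h$. Near the lines $|\nabla\varphi|\le C_Y$, and near the lines of $0$ we have $\varphi=0$.

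*A round.* Suppose that $s_1\ge s_2\ge s_3$ and $\mathcal D_3\le1/10$. Then at least half of $\int s_3$ is carried by finitely many disjoint boxes on which $|\nabla F|\le1$ and the $s_j$ are positive constants. Tile almost all of each such box by affine images of the model cell, with sides
$$L_j=\frac\sigma h\Big(\frac{s_j}{s_3}\Big)^{1/2},$$
where $\sigma$ is very small. The gaps now have length $\sigma|y_u-y_v|$. Thicken each line to a tube of width $\eta\sigma$.

Focus each direction $j$, distributing the mass of $\omega_j$ as follows:

* A fraction $\nu$ is spread evenly on the tubes of direction $j$ belonging to the labels $v\ne0$.
* If $j=1$, a fraction $\nu h^2$ is spread over the whole cell. If $j=2$, this fraction is spread over the slabs of width $\eta\sigma$, normal to direction 1, which contain the tubes of direction 3.
* The rest is spread evenly on the tubes of direction $j$ belonging to $0$.

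Define $b$ by $b\sigma=h^2s_3L_1L_2L_3$. In each cell, add the images of the points $p_v$, $v\ne0$, to the system, with weights $ba_v$. The $p_v$ may be moved slightly along their lines to avoid any finite set. Add the transplanted map $\sigma\varphi$ to $F$ as new coordinates. Their gradient is at most $C$, so $|\nabla F|\le C$ is preserved.

Each cell adds $b\sigma$ to $V$. The round therefore adds between $\frac13h^2\int s_3$ and $h^2\int s_3$. Since $s_j(\sigma/L_l)^2\le h^2s_3$ for $l\le j$, it adds at most $C_Y\nu h^2\int s_3$ to the numerator of each $\mathcal D_j$. It adds only $O(\sigma)$ to $\sum a_\alpha^2$.

Next we transport the new masses. In each cell, take an optimal transport in $Y$ for $b\sum g_va_v(\delta_{y_v}-\delta_0)$, chosen as an odd function of the new variables. Lead the mass going from $y_u$ to $y_v$ along the lines of $u$, across the gap, and along the lines of $v$. Spread the flows along the lines over their tubes and add them to $U$. The gaps add at most $\varepsilon b\sigma$ to the debt, and the spreading adds at most $C_Y\eta b\sigma$. Only a fraction $2\nu$ of each tube is used, so the contribution to $\mathcal E_j$ is at most
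$$C_Yb^2L_j^2/(s_jL_1L_2L_3)=C_Yb\sigma .$$

There remains at each point $p_0$ a centered charge of variance at most $C_Yb^2$, and these charges are independent. The lines of $0$ join the cells of the box into a three-dimensional grid. Spread each charge uniformly over this grid by the electrical flow. The mean energy of these unit flows stays bounded as $\sigma\to0$, because $\mathbf Z^3$ is transient. So this again costs $C_Yb\sigma$ in $\mathcal E_j$ and $C_Y\eta b\sigma$ in debt, per cell. The total charge of the box is $O(\sigma^{1/2})$ in $L^2$, and we send it to the origin at negligible cost.

The new part of $U$ is centered and independent of the old part, so the energies add. Take $\eta\le\varepsilon/C_Y$. A round which increases $V$ by $V'$ then increases each $\mathcal E_j$ by at most $C_YV'$ and the debt by at most $C\varepsilon V'$.

We also record the effect of a round on the ratios of the $s_j$. Here constants may depend on $Y,\nu,h,\eta$. On its support, $\omega_3$ is comparable to $L_1L_2/\sigma^2$. On the slabs, which contain that support, $\omega_2$ is comparable to $L_1/\sigma$, and it vanishes elsewhere. Finally, $\omega_1$ is bounded below. Hence $r_2=s_2/s_3$ is replaced by a quantity comparable to $r_2^{1/2}$, and $r_1=s_1/s_2$ is replaced by at least a constant times $(r_1/r_2)^{1/2}$.

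*The schedule.* A *short cycle* opens direction 3, performs $N$ rounds and closes direction 3. A *long cycle* opens direction 2, performs $R_2$ short cycles and closes direction 2. Perform $R_1$ long cycles, and then close direction 1.

Put $T=Nh^2$. At all times $\mathcal D_j\le C_Y\nu T$. At the end $U=0$ and $V\ge T/4$. The integrals $\int s_j$ at all closings add up to at most 4. By the Cauchy-Schwarz inequality, the final debt, and hence the cost, is at most
$$C\varepsilon V+(C_YV)^{1/2}.$$

It remains to choose the parameters. Take $T_0\ge C_Y\varepsilon^{-2}$, then $\nu$ with $2C_Y\nu T_0\le1/10$, then $h$ and $\eta$, and then $N$ with $T_0\le T\le2T_0$. Choose $R_2$ so large that $r_2\ge1$ throughout $N$ rounds. The values of $r_2$ are then bounded independently of $R_1$. So $R_1$ can be chosen to keep $r_1\ge1$ throughout $NR_2$ rounds. All rounds are now permitted. Dividing the weights by $V$ completes the proof. Q.E.D.

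*Proof of Theorem 4.1.* For each $k\ge1$, take the system of Lemma 4.3 with $\varepsilon=8^{-k}$, disjoint from the earlier ones, and multiply its weights by $k$. Let $P$ give mass $a_\alpha^2$ to each $x_\alpha$ and the remaining mass to the origin.

By symmetrization and Poissonization [VW, §§2.3 and 3.6], the $k$th system contributes to $n^{1/2}(P_n-P)$ a term of expected norm at most $Ck8^{-k}$, uniformly in $n$. These bounds are summable and each term is finite-dimensional. The rate $O(n^{-1/2})$ and the central limit theorem follow.

On the other hand, apply Lemma 2.2(ii) to the $k$th system with $u_\alpha=1_{\{x_\alpha\}}/a_\alpha$. Since $\sum a_\alpha^2\le1$,
$$CJ(P)\ge\sum a_\alpha\big(F_\alpha(x_\alpha)-PF_\alpha\big)\ge k-|PF-F(0)|\ge k-C .$$
Thus $J(P)=\infty$, and Lemma 2.2(i) gives $n^{1/2}J_n(P)\to\infty$. Q.E.D.

The same law is a counterexample in every $\mathbf R^d$, $d\ge3$. We do not know a geometric condition that could replace (iv) in those dimensions.
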